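# Optimal Error Bounds for Euclidean Embeddings of Semi-Inner-Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel representers in a semi-inner-product space can encode invariances that quadratic penalties cannot. They are used through Euclidean embeddings, whose error is known to be $O(\sqrt\epsilon)$ when the underlying Nyström approximation has accuracy $\epsilon$. We determine the true order of this error. For every norm that aggregates the invariances, it is the square root of a modulus of smoothness of that norm at $\epsilon^2$. This gives $\Theta(\epsilon)$ for the maximum norm and $\Theta(\epsilon^{\min\{p,2\}})$ for $L_p$ with $1\le p<\infty$. For a maximum of $M$ invariances, we then reduce the error to $O(\epsilon(\log M/m)^{1/4})$ by appending $m$ random features. When $m^4\le M\le e^m$, no choice of $m$ linear features and no decoder achieves a better order. The upper bounds require neither differentiability nor symmetry of the regularizer.

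## 1. Introduction

Many priors in learning ask that a family of linear functionals of the predictor be small. Ma et al. (2020) build such priors into a representation by adding a semi-norm to the norm of a reproducing kernel Hilbert space (RKHS). The result is a semi-inner-product (s.i.p.) space, and each of its kernel representers is mapped to a Euclidean vector by a convex program.

Their main approximation theorem says that this map preserves the duality pairing, and is additive, up to $O(\sqrt\epsilon)$. Here $\epsilon$ is the accuracy of a subspace approximation of the RKHS. The same subspace preserves RKHS inner products up to $\epsilon^2$, so the bound suggests a high price for leaving the Hilbert setting. Its proof also uses a differentiable semi-norm, which excludes the regularizers in their mixup and multilabel experiments.

Related questions have been studied for risk minimization. Cortes et al. (2010) bound the effect of kernel approximation on SVMs and ridge regression. The closest work is Lacotte and Pilanci (2020), who restrict a ridge-regularized problem to a subspace. Their recovery error is of first order in the residual for Lipschitz losses and is a product of two errors for smooth losses. The two extreme exponents in our subspace upper bound therefore have precedents there. For random projections, Pilanci and Wainwright (2015) control objective values by Gaussian widths. Yang et al. (2015) control solutions through the same distortion as we do, assuming sparsity and, for nonsmooth losses, restricted eigenvalues. In numerical analysis, Hassan et al. (2025) show that Galerkin solutions of certain smooth problems are unusually close to orthogonal projections.

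Our first contribution is to characterize the embedding error for every norm (Section 3). The upper bound replaces $O(\sqrt\epsilon)$ by a rate between $\epsilon$ and $\epsilon^2$. For the pairing error, a lower bound matches it within an absolute constant, for each norm separately.

Secondly, we go below this limit by sketching the residual that the subspace discards (Section 4.1). The embedding remains a convex program. Doubling its dimension $d$ gains a factor of $d^{1/4}$ for maxima, up to a logarithm.

Our third contribution is to prove that this new rate is minimax optimal (Section 4.2). The lower bound allows the linear features to be tailored to the regularizer and the decoder to be arbitrary. Sections 5 and 6 specialize the upper bounds to the two applications of Ma et al. (2020).

## 2. Preliminaries

Let $\mathcal H$ be a real RKHS with kernel $k$, and write $k_x=k(\cdot,x)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ both in $\mathcal H$ and in Euclidean spaces, and $\top$ for adjoints.

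### 2.1 Regularizers and duality

**Assumption 1.** The regularizer is $R(f)=\sup_{s\in S}\langle f,s\rangle$ for a nonempty bounded set $S\subseteq\mathcal H$, and $R\ge0$.

Symmetric sets $S$ give exactly the continuous semi-norms. We do not require symmetry. Put

$$\Psi=\tfrac12R^2,\qquad \|f\|_{\mathcal B}^2=\|f\|^2+R(f)^2,\qquad |h|_S=\sup_{s\in S}|\langle h,s\rangle|,$$

and let $\mathsf B=\{f:\|f\|_{\mathcal B}\le1\}$. We use standard subdifferential calculus (Bauschke and Combettes, 2017). If $K$ is the closed convex hull of $S$, then

$$\partial\Psi(f)=\{R(f)s:\ s\in K,\ \langle f,s\rangle=R(f)\}.\tag{1}$$

We identify linear functionals with their Riesz representers in $\mathcal H$. A *dual* of $f$ is any $f^*\in f+\partial\Psi(f)$. In an s.i.p. space, $\Psi$ is Gâteaux differentiable and the dual is unique. Otherwise we always consider a function together with one of its duals. Upper bounds hold for every choice, and lower bounds exhibit one.

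Conversely, each $a\in\mathcal H$ is a dual of exactly one $f$, namely the proximal point of $\Psi$ at $a$. The map $a\mapsto f$ is 1-Lipschitz. The *kernel representer* $G_x$ is the function with dual $k_x$.

By (1), $\|f\|_{\mathcal B}^2=\langle f,f^*\rangle\le\|f\|\|f^*\|$. With $C_S=\sup_{s\in S}\|s\|$, this and (1) give

$$\|f\|_{\mathcal B}\le\|f^*\|\le\sqrt{1+C_S^2}\,\|f\|_{\mathcal B},\qquad R(f)\le\tfrac12\|f^*\|.\tag{2}$$

### 2.2 Existing results on Euclidean embeddings

Let $T:\mathcal H\to\mathbb R^d$ be a bounded linear map. In our notation, the embeddings of Ma et al. (2020) are

$$\iota^*(f^*)=Tf^*,\qquad \iota(f)=\arg\min_{v\in\mathbb R^d}\Big\{\tfrac12\|v\|^2+\Psi(T^\top v)-\langle v,Tf^*\rangle\Big\}.\tag{3}$$

Minimizing over the length of $v$ first recovers their formulation by the polar operator. The vector $v=\iota(f)$ is characterized by

$$v+Tz'=Tf^*\quad\text{for some }z'\in\partial\Psi(T^\top v).\tag{4}$$

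Both embeddings are positively homogeneous. The errors of interest are

$$E_{\rm pair}=|\langle\iota(f),\iota^*(g^*)\rangle-\langle f,g^*\rangle|,\qquad E_{\rm add}=\|\iota(f+g)-\iota(f)-\iota(g)\|.$$

**Definition 1.** $T$ is a *subspace embedding* if it maps a $d$-dimensional subspace $V$ isometrically onto $\mathbb R^d$ and vanishes on $V^\perp$. We then write $P=T^\top T$ and $Q=I-P$. A function $f$ is *$\epsilon$-approximable* if $\|Qf\|\le\epsilon$, and a set is if all its elements are.

The Nyström method is the standard example. For a subspace embedding of an s.i.p. space, Ma et al. (2020, Section 4.2) show that both errors are $O(\sqrt\epsilon)$ when $f$, $g$ and $S$ are $\epsilon$-approximable.

If $S$ is $\delta$-approximable, then (1) lets us pass between a function and its dual:

$$\|Qf-Qf^*\|\le\delta R(f).\tag{5}$$

### 2.3 Modulus of smoothness

**Definition 2.** The modulus of $R$ is

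$$\omega_R(\tau)=\sup\{\Psi(f+h)+\Psi(f-h)-2\Psi(f):\ R(f)\le1,\ |h|_S\le\tau\}.$$

For a nonzero Banach space $Y$, define $\omega_Y$ in the same way from $\psi=\frac12\|\cdot\|_Y^2$, with the supremum over $\|y\|_Y\le1$ and $\|h\|_Y\le\tau$.

Both moduli are at most $2\tau+\tau^2$ by subadditivity, and $y=0$ shows that $\omega_Y(\tau)\ge\tau^2$. If $R(f)=\|Af\|_Y$ for a bounded linear $A$, we take $S=\{A^\top\xi:\|\xi\|_{Y^*}\le1\}$. Then $\omega_R\le\omega_Y$.

**Proposition 1.** Let $Y$ be an $L_p$ space of dimension at least two.

- a) If $1\le p\le2$, then $\omega_Y(\tau)=(1+\tau^p)^{2/p}-1$.
- b) If $2\le p<\infty$, then $\omega_Y(\tau)\le(p-1)\tau^2$.
- c) If $p=\infty$, then $\omega_Y(\tau)=2\tau+\tau^2$.

The same upper bounds hold for a root mean square of $L_p$ norms.

These are consequences of classical inequalities; see Appendix A.

## 3. Sharp Analysis of Euclidean Embeddings

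### 3.1 Upper Bounds

Both errors are governed by

$$\Delta(f):=\iota(f)-Tf.$$

We first bound this quantity without any structural assumption on $T$.

**Theorem 1.** Let $T$ be any bounded linear map, and suppose that

$$\sup_{s\in S}|\langle Tf,Ts\rangle-\langle f,s\rangle|\le\eta.\tag{6}$$

- a) $\|\Delta(f)\|^2\le2R(f)\eta+\eta^2/4$.
- b) If $R(f)\le1$, then $\|\Delta(f)\|^2\le\omega_R(\eta)$.
- c) Part a) is exact. Let $T$ be a subspace embedding with $d\ge2$ and $V\ne\mathcal H$, and let $r,\epsilon,\delta>0$. Then equality holds with $\eta=\epsilon\delta$ for some symmetric $\delta$-approximable $S$ and some $\epsilon$-approximable $f$ with $R(f)=r$.

The proof is in Appendix A. It views (3) as a Bregman projection, as Burger (2015) does for Galerkin methods. Bounding Bregman divergences by moduli of smoothness goes back to Xu and Roach (1991); see also Sprung (2019).

For a subspace embedding, the left side of (6) equals $\sup_s|\langle Qf,Qs\rangle|$, which is at most a product of two residuals. This leads to the improved approximation theorem.

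**Theorem 2.** Let $T$ be a subspace embedding and $f,g\in\mathsf B$. If $f$ is $\epsilon$-approximable and $S$ is $\delta$-approximable, then

$$E_{\rm pair}\le\|g^*\|\sqrt{\omega_R(\epsilon\delta)}+\epsilon\|Qg^*\|.$$

If $g$ is also $\epsilon$-approximable, then $\|Qg^*\|\le\epsilon+\delta$ and

$$E_{\rm add}\le4\sqrt{\omega_R(\epsilon\delta)}.$$

With $\delta=\epsilon\le1$, both errors are $O(\epsilon)$ for every regularizer. With $\delta=C_S$, the earlier rate $O(\sqrt\epsilon)$ follows without any approximability assumption on $S$.

The bound applies directly to the learned features. Suppose $k_x$ and $k_y$ have norm at most one, and that they and $S$ are $\epsilon$-approximable. By (2) and (5), $G_x\in\mathsf B$ and $\|QG_x\|\le3\epsilon/2$. Hence

$$|\langle\iota(G_x),Tk_y\rangle-G_x(y)|\le\sqrt{\omega_R(3\epsilon^2/2)}+3\epsilon^2/2.\tag{7}$$

### 3.2 Lower Bounds for Every Norm

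Fix a nonzero Banach space $Y$, a number $\epsilon\in(0,1]$, and a subspace embedding with $d\ge2$ and $V\neq\mathcal H$. Call $(A,f,g)$ *admissible* if $R=\|A\cdot\|_Y$ with $\|A\|\le2$, both $f$ and $g$ lie in $\mathsf B$, and $f,g,S$ are $\epsilon$-approximable.

**Theorem 3.** With suprema taken over admissible triples, the following hold.

a) The pairing error satisfies

$$\tfrac1{100}\sqrt{\omega_Y(\epsilon^2)}\le\sup E_{\rm pair}\le5\sqrt{\omega_Y(\epsilon^2)}.$$

Moreover, every estimate of $\langle f,g^*\rangle$ computed from $Tf^*$, $A$ and $g^*$ has worst-case error at least $\frac1{200}\sqrt{\omega_Y(\epsilon^2)}$.

b) If $Y$ is a Hilbert space, then $E_{\rm add}=0$. Otherwise there is $c_Y>0$, depending only on $Y$, such that

$$c_Y\sqrt{\omega_Y(\epsilon^2)}\le\sup E_{\rm add}\le4\sqrt{\omega_Y(\epsilon^2)}.$$

The proof is in Appendix B. Proposition 1 now gives the rates $\Theta(\epsilon^{\min\{p,2\}})$ for $1\le p<\infty$ and $\Theta(\epsilon)$ for $p=\infty$.

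Differentiability alone does not improve the uniform rate $\epsilon$. For $\epsilon\le1/e$, take $Y=\ell_p^2$ with $p=1+1/\log(1/\epsilon)$. This yields an s.i.p. space, and $\sqrt{\omega_Y(\epsilon^2)}\ge\epsilon^p=\epsilon/e$.

## 4. Euclidean Embedding with Sketched Residuals

By Theorem 3, further progress requires a different $T$. Theorem 1 shows what to aim for: only the inner products in (6) need to be preserved. We therefore keep the subspace coordinates and add a random projection of the residual. A similar division into an exact part and a randomized remainder is used for trace estimation by Meyer et al. (2021).

### 4.1 Construction and Error Bound

Let $T$ be a subspace embedding. Choose a finite-dimensional $U\subseteq V^\perp$ with orthogonal projection $\Pi$, and put $Q_0=Q-\Pi$. Let $\Gamma:U\to\mathbb R^m$ have independent $N(0,1/m)$ entries in an orthonormal basis. Define

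$$\widehat Th=(Th,\ \Gamma\Pi h)\in\mathbb R^{d+m}.$$

For a standard Gaussian vector $\gamma$ in $U$, put

$$w=\mathbb E|\gamma|_S,\qquad\delta_0=\sup_{s\in S}\|Q_0s\|.$$

A suitable $U$ makes $\delta_0$ zero when $S$ is finite, and arbitrarily small when $S$ is compact. Enlarging $U$ raises the cost of computing the base features, but not the dimension of (3).

**Theorem 4.** Fix $\epsilon$-approximable $f,g\in\mathsf B$ and $1\le t\le m$. Set $\widehat\eta=\epsilon\big(12w\sqrt{t/m}+\delta_0\big)$. With probability at least $1-10e^{-t}$, the embeddings built from $\widehat T$ satisfy

$$E_{\rm add}\le4\sqrt{\omega_R(\widehat\eta)},$$

$$E_{\rm pair}\le\sqrt5\,\|g^*\|\sqrt{\omega_R(\widehat\eta)}+\epsilon\Big(12\|Qg^*\|\sqrt{t/m}+\|Q_0g^*\|\Big).$$

The proof is in Appendix A. Suppose $S$ is $\epsilon$-approximable and has $O(M)$ elements, where $\epsilon\le1$ and $2\le M\le e^m$. The Gaussian maximal inequality gives $w=O(\epsilon\sqrt{\log M})$. Let $U$ contain $QS$ and $Qg^*$. Then, for fixed $t$ and $C_S$, both errors are

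$$O\big(\epsilon\,(\log M/m)^{1/4}\big).\tag{8}$$

### 4.2 Optimality among All Linear Embeddings

Random projections preserve inner products at the rate $m^{-1/2}$. One might therefore expect better features, or a better decoder than (3), to improve the exponent in (8). The next theorem rules this out and shows that the logarithm is needed too.

**Theorem 5.** There is an absolute constant $m_0$ with the following property. Let $\mathcal H$ be infinite-dimensional and let $T$ be a subspace embedding with $d\ge2$. Let $0<\epsilon\le1$, $m\ge m_0$ and $m^4\le M\le e^m$. Then there exist

- a symmetric $\epsilon$-approximable set $S$ of $2M+2$ elements with $C_S\le2$, and
- an $\epsilon$-approximable $g\in\mathsf B$,

such that, for every linear map $L:\mathcal H\to\mathbb R^m$ and every estimator $\mathsf{est}$, some $\epsilon$-approximable $f\in\mathsf B$ satisfies

$$\Pr\left(|\mathsf{est}(Tf^*,Lf^*)-\langle f,g^*\rangle|\ge\frac{\epsilon}{700}\Big(\frac{\log M}{m}\Big)^{1/4}\right)\ge0.4.$$

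The pair $(L,\mathsf{est})$ may be random and may depend on $S$ and $g^*$.

The proof is in Appendix C. It plants in $f^*$ a weak correlation with about $\sqrt{m/\log M}$ of the invariances. Together these move $f$ by the stated amount, yet no $m$ linear measurements can distinguish the planted part from Gaussian noise.

## 5. Application 1: Mixup

Mixup (Zhang et al., 2018) interpolates between pairs of examples. Let $z_{ij}(\lambda)\in\mathcal H$ represent the derivative of $f$ at position $\lambda\in[0,1]$ on the segment joining examples $i$ and $j$. The regularizer of Ma et al. (2020) is

$$R(f)^2=\operatorname{avg}_{ij}\big\|\langle f,z_{ij}(\cdot)\rangle\big\|_{L_p[0,1]}^2.$$

Assume that the curves $z_{ij}$ are uniformly Lipschitz and that $\|k_x\|\le1$. Assume also that all $z_{ij}(\lambda)$, and $k_x$ at the finitely many data points, are $\epsilon$-approximable. Then $R(h)\le\epsilon\|h\|$ on $V^\perp$, so $S$ is $\epsilon$-approximable.

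Gaussian moments give $w\le\sqrt p\,\epsilon$ for $p<\infty$. For $p=\infty$, Dudley's bound and Gaussian concentration give $w=O(\epsilon\sqrt{\log(2+1/\epsilon)})$. Since the curves are compact, we can choose $U$ to contain the residuals $Qk_x$ of the data and to satisfy $\delta_0\le\epsilon/\sqrt m$.

Suppose $d$ landmarks achieve $\epsilon=O(d^{-a})$. The kernel error in (7) then has the following upper bounds. The last column holds for each pair $x,y$ at any fixed confidence.

| Norm | Ma et al. (2020) | Theorem 2 | Theorem 4, $m=d$ |
|---|---|---|---|
| $p=1$ | not covered | $d^{-a}$ | $d^{-a-1/4}$ |
| $1<p<2$ | $d^{-a/2}$ | $d^{-pa}$ | $d^{-pa-p/4}$ |
| $2\le p<\infty$ | $d^{-a/2}$ | $d^{-2a}$ | $d^{-2a-1/2}$ |
| $p=\infty$ | not covered | $d^{-a}$ | $d^{-a-1/4}\log^{1/4}d$ |

## 6. Application 2: Structured Multilabel Prediction

For implications and exclusions between labels, Ma et al. (2020) use

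$$R(f)^2=\operatorname{avg}_x\Big(\max_{y\text{ implies }y'}[f(x,y)-f(x,y')]_+^2+\max_{y\text{ excludes }y'}[f(x,y)+f(x,y')]_+^2\Big).$$

This is not a semi-norm, and their theory leaves it open. It is nonnegative, continuous and sublinear, so Assumption 1 holds. Kernel representers thus exist and are unique in the sense of Section 2.1.

Suppose the functions $k_{(x,y)}$ at the training inputs are $\epsilon$-approximable and have norm at most one. Then $S$ is $3\epsilon$-approximable, and Theorem 2 gives a kernel error of $O(\epsilon)$. With $J$ label relations, $2\le J\le e^m$, we have $w=O(\epsilon\sqrt{\log J})$. Theorem 4 reduces the error to $O(\epsilon(\log J/m)^{1/4})$, with a constant independent of the number of examples.

## 7. Conclusions and Future Work

The error of a subspace embedding is determined by the smoothness of the regularizer at scale $\epsilon^2$, and it is never worse than first order. Sketching the residual improves it further, at the optimal rate for maxima of many invariances.

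We have not shown that Theorem 4 is optimal among all linear embeddings for $L_p$ with $p<2$, or for maxima with $M<m^4$. The empirical value of the sketched features also remains to be measured.

# Appendix

In all constructions we identify $\mathbb R^d$ with $V$, so that $T=P$. We fix orthonormal $e_1,e_2\in V$ and a unit vector $e_3\in V^\perp$, and write $x_i=\langle x,e_i\rangle$. Standard concentration inequalities can be found in Boucheron et al. (2013).

## A. Proofs of the Upper Bounds

**Proof of Proposition 1.** For $1<p\le2$ and $p'=p/(p-1)$, the inequality of Clarkson (1936) reads

$$\|y+h\|_p^{p'}+\|y-h\|_p^{p'}\le2(\|y\|_p^p+\|h\|_p^p)^{p'/p}.$$

Since $p'\ge2$, the power mean inequality gives

$$\psi(y+h)+\psi(y-h)\le(\|y\|_p^p+\|h\|_p^p)^{2/p}.\tag{9}$$

For $p=1$, (9) is the triangle inequality. Equality holds when $y$ and $h$ have disjoint supports. As $(r^p+\tau^p)^{2/p}-r^2$ is nondecreasing in $r$, part a) follows.

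For $2\le p<\infty$, Ball et al. (1994) prove

$$\psi(y+h)+\psi(y-h)\le\|y\|_p^2+(p-1)\|h\|_p^2,$$

which is b). Part c) follows because $\ell_\infty^2$ is isometric to $\ell_1^2$. For a root mean square, average these inequalities, and in (9) apply Minkowski's inequality with exponent $2/p$. ∎

**Proof of Theorem 1.** For $z=R(h)s\in\partial\Psi(h)$ as in (1), the Bregman divergence is

$$\begin{aligned}D_z(h',h)&:=\Psi(h')-\Psi(h)-\langle z,h'-h\rangle\\&=\tfrac12\big(R(h')-R(h)\big)^2+R(h)\big(R(h')-\langle s,h'\rangle\big).\end{aligned}\tag{10}$$

Both terms on the last line are nonnegative.

Put $r=R(f)$, $z=f^*-f=rs$, $\bar f=T^\top Tf$ and $u=T^\top\iota(f)$. Condition (6) says that $|f-\bar f|_S\le\eta$. By (4), $\Delta(f)=T(z-z')$ for some $z'\in\partial\Psi(u)$. Also $T^\top\Delta(f)=u-\bar f$. Therefore

$$\|\Delta(f)\|^2=\langle z-z',u-\bar f\rangle=D_z(\bar f,f)-D_z(u,f)-D_{z'}(\bar f,u).\tag{11}$$

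The last step is the three-point identity (Chen and Teboulle, 1993), which follows by expanding the definition.

a) By (10), the two subtracted terms sum to at least

$$\tfrac12(R(u)-r)^2+\tfrac12(R(\bar f)-R(u))^2\ge\tfrac14(R(\bar f)-r)^2.$$

Hence

$$\|\Delta(f)\|^2\le\tfrac14(R(\bar f)-r)^2+r\big(R(\bar f)-\langle s,\bar f\rangle\big).$$

Now use $|R(\bar f)-r|\le\eta$ and $\langle s,\bar f\rangle\ge r-\eta$.

b) Let $h=f-\bar f$. Divergences are nonnegative, so (11) gives

$$\|\Delta(f)\|^2\le D_z(f-h,f)+D_z(f+h,f)=\Psi(f-h)+\Psi(f+h)-2\Psi(f)\le\omega_R(\eta).$$

c) Put $\eta=\epsilon\delta$, $r'=r+\eta/2$ and $E=(2r\eta+\eta^2/4)^{1/2}$. Let $S=\{\pm s,\pm s'\}$, where

$$s=r'e_1+\frac{3\eta}{2E}e_2+\delta e_3,\qquad s'=re_1-\frac{\eta}{2E}e_2-\delta e_3.$$

Then $P(rs-r's')=Ee_2$. The vectors $Ps$ and $Ps'$ are linearly independent, so some $u\in V$ has $\langle u,s\rangle=\langle u,s'\rangle=r'$.

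Set $f=u-Ee_2+\epsilon e_3$. Then $\langle f,s\rangle=\langle f,s'\rangle=r$, so $R(f)=r$ and $f^*=f+rs$ is a dual of $f$. We have $Pf^*=u+r'Ps'$ and $r's'\in\partial\Psi(u)$. By (4), $\iota(f)=u$, and thus $\|\Delta(f)\|=E$. ∎

**Proof of Theorem 2.** Condition (6) holds with $\eta=\epsilon\delta$. The first bound follows from Theorem 1b and the identity

$$\langle\iota(f),Tg^*\rangle-\langle f,g^*\rangle=\langle\Delta(f),Tg^*\rangle-\langle f-T^\top Tf,g^*\rangle.\tag{12}$$

The bound on $\|Qg^*\|$ follows from (5). By homogeneity of $\iota$ and linearity of $T$,

$$E_{\rm add}=\big\|2\Delta\big(\tfrac{f+g}2\big)-\Delta(f)-\Delta(g)\big\|.\tag{13}$$

Theorem 1b applies to each of the three functions. ∎

Theorem 4 needs one standard Gaussian estimate.

**Lemma 1.** Let $N$ be a semi-norm on $U$, and put $w_N=\mathbb EN(\gamma)$. For fixed $q\in U$ and $1\le t\le m$, with probability at least $1-3e^{-t}$,

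$$N(\Gamma^\top\Gamma q-q)\le12\,w_N\|q\|\sqrt{t/m}.$$

*Proof.* Assume $\|q\|=1$. The restriction of $\Gamma$ to $q^\perp$ is independent of $\Gamma q$. Thus

$$\Gamma^\top\Gamma q-q=(\|\Gamma q\|^2-1)q+m^{-1/2}\|\Gamma q\|\gamma',$$

where $\gamma'$ is standard Gaussian in $U\cap q^\perp$.

Let $b=\max_{\|x\|\le1}N(x)$. Since $N$ dominates the absolute value of a linear functional of norm $b$, we have $b\le\sqrt{\pi/2}\,w_N$. Jensen's inequality gives $\mathbb EN(\gamma')\le w_N$. By Gaussian concentration, outside an event of probability $e^{-t}$,

$$N(\gamma')\le w_N+b\sqrt{2t}\le(1+\sqrt\pi)w_N\sqrt t.$$

By Laurent and Massart (2000), each of the two inequalities

$$-2\sqrt{t/m}\le\|\Gamma q\|^2-1\le2\sqrt{t/m}+2t/m\tag{14}$$

fails with probability at most $e^{-t}$. They imply $|\|\Gamma q\|^2-1|\le4\sqrt{t/m}$ and $\|\Gamma q\|\le\sqrt5$. Finally, $4\sqrt{\pi/2}+\sqrt5(1+\sqrt\pi)<12$. ∎

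**Proof of Theorem 4.** For every $h$,

$$h-\widehat T^\top\widehat Th=Q_0h+(I-\Gamma^\top\Gamma)\Pi h.$$

Apply Lemma 1 with $N=|\cdot|_S$ to $\Pi f$ and to $\Pi g$. Then (6) holds for $\widehat T$ with $\eta=\widehat\eta$, for $f$ and $g$ and hence for their midpoint. Theorem 1b and (13) bound $E_{\rm add}$.

Next apply Lemma 1 to $\Pi f$ with $N=|\langle g^*,\cdot\rangle|$, for which $w_N\le\|Qg^*\|$. The upper inequality in (14), applied to the direction of $\Pi g^*$, gives $\|\widehat Tg^*\|\le\sqrt5\|g^*\|$. Identity (12), with $\widehat T$ in place of $T$, now bounds $E_{\rm pair}$. The failure probabilities sum to $10e^{-t}$. ∎

## B. Lower Bounds for Subspace Embeddings

**Proof of Theorem 3.** Put $\eta=\epsilon^2$ and $\sigma=\sqrt{\omega_Y(\eta)}$, so that $\eta\le\sigma\le\sqrt3$. Theorem 2 and (2) give $E_{\rm pair}\le\sqrt5\sigma+2\eta\le5\sigma$ and $E_{\rm add}\le4\sigma$. If $Y$ is a Hilbert space, then $\Psi$ is quadratic and $\iota$ is linear. It remains to prove the lower bounds.

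**Step 1: a function with large $\Delta(f)$.** Choose $y,h\in Y$ with $\|y\|_Y\le1$ and $\|h\|_Y\le\eta$ such that the convex function $\chi(t)=\psi(y+th)$ satisfies

$$\chi(1)+\chi(-1)-2\chi(0)\ge\sigma^2/2.$$

By convexity, any subgradient $c_+$ of $\chi$ at a point $t\ge1$ and any subgradient $c_-$ at a point $t\le-1$ obey

$$c_+-c_-\ge\sigma^2/2.\tag{15}$$

Define

$$Ax=x_1y+(x_2/\sigma+x_3/\epsilon)h,\qquad f=e_1-2\sigma e_2+4\epsilon e_3.$$

Then $\|A\|\le\sqrt3$ and $\|AQ\|\le\epsilon$, so $S$ is $\epsilon$-approximable. Also $Af=y+2h$ and $\|f\|_{\mathcal B}^2\le1+12+16+9<49$.

Take any $\xi\in\partial\psi(Af)$. Let $f^*=f+A^\top\xi$ and $u=\iota(f)$. By (4), some $\xi'\in\partial\psi(Au)$ satisfies

$$\Delta(f)=PA^\top(\xi-\xi')=:\alpha e_1+\beta e_2.$$

In particular, $\sigma\beta=\xi(h)-\xi'(h)$.

We claim that $\|\Delta(f)\|\ge\sigma/13$. We may assume $\|\Delta(f)\|\le\sigma/4$, so that $|\alpha|<1/2$. Then

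$$Au=(1+\alpha)(y+th),\qquad t=\frac{-2+\beta/\sigma}{1+\alpha}<-1.$$

So $c_+=\xi(h)$ and $c_-=\xi'(h)/(1+\alpha)$ are subgradients of $\chi$ at $2$ and at $t$. Moreover, $|c_+|\le\|Af\|_Y\|h\|_Y\le3\sigma$. By (15),

$$\sigma^2/4\le(1+\alpha)(c_+-c_-)=\sigma\beta+\alpha c_+\le\sqrt{10}\,\sigma\|\Delta(f)\|.$$

The claim follows because $4\sqrt{10}<13$.

**Step 2: the pairing error.** Let $g$ be the function with dual $g^*=\Delta(f)/\|\Delta(f)\|\in V$. By (2) and (5), $g\in\mathsf B$ and $\|Qg\|\le\epsilon/2$. Thus $(A,f/7,g)$ is admissible, and its pairing error is $\|\Delta(f)\|/7\ge\sigma/91$.

The function $u\in V$ has the dual $u^*=u+A^\top\xi'$, and $Pu^*=Pf^*$. Hence

$$\|u\|_{\mathcal B}^2=\langle u,u^*\rangle=\langle u,f^*\rangle\le\|u\|_{\mathcal B}\|f\|_{\mathcal B}.$$

So $(A,u/7,g)$ is admissible too. The two triples give an estimator the same input, while their pairings differ by at least $\sigma/91$. This proves a).

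**Step 3: additivity when $\sigma\ge156\eta$.** Theorem 1a gives $\Delta(Pf)=0$. Since $R(Qf)\le4\eta$, it also gives $\|\Delta(Qf)\|\le6\eta$. We have $\|Pf\|_{\mathcal B}^2\le22$ and $\|Qf\|_{\mathcal B}^2\le32$, so $(A,Pf/7,Qf/7)$ is admissible. Its additivity error is at least $(\sigma/13-6\eta)/7\ge\sigma/182$.

**Step 4: additivity when $\sigma<156\eta$.** Since $Y$ is not a Hilbert space, the parallelogram law fails on some plane $Y_0\subseteq Y$. Let $W=\operatorname{span}\{e_1,e_2\}$, and fix a linear bijection $B:W\to Y_0$ with $\|B\|\le1$. For $v,b\in W$, put

$$N(v)^2=\|v\|^2+\|Bv\|_Y^2,\qquad F(b)=\arg\min_{v\in W}\big\{\tfrac12N(v)^2-\langle b,v\rangle\big\}.$$

The map $F$ is homogeneous, and $\langle b,F(b)\rangle$ is the square of the norm dual to $N$. If $F$ were additive, this dual norm would be Euclidean. Then $N$ would be Euclidean and $\|Bv\|_Y^2$ would be a quadratic form, a contradiction. So there are $b_1,b_2\in W$ of norm at most $1/2$ with

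$$c':=\|F(b_1+b_2)-F(b_1)-F(b_2)\|>0.$$

These choices depend only on $Y$. Now define

$$Ax=B(x_1e_1+x_2e_2-2\epsilon x_3b_1),\qquad f=\eta b_1+\tfrac\epsilon2e_3,\qquad g=\eta F(b_2).$$

Then $\|A\|\le\sqrt2$, $\|AQ\|\le\epsilon$, $Af=0$ and $\|g\|_{\mathcal B}\le\eta\|b_2\|$. So this triple is admissible.

Since $Af=0$, we have $f^*=f$. The optimality condition for $F(\eta b_2)$ provides a dual $g^*$ with $Pg^*=\eta b_2$. Since $A(f+g)=Ag$, the vector $f+g^*$ is a dual of $f+g$. The three embeddings are therefore $\eta F(b_1)$, $\eta F(b_2)$ and $\eta F(b_1+b_2)$. Hence $E_{\rm add}=c'\eta>c'\sigma/156$.

Steps 3 and 4 prove b) with $c_Y=\min\{1/182,\ c'/156\}$. ∎

## C. Lower Bound for All Linear Embeddings

Let $C_0$ be a large absolute integer, and set

$$\ell=\big\lceil\sqrt{2m/\log M}\,\big\rceil,\qquad\theta=\frac1{8\ell},\qquad n=C_0m.$$

Since $\log M\le m$,

$$\frac{2m}{\log M}\le\ell^2\le\frac{8m}{\log M},\qquad n\theta^2\ge\frac{C_0\log M}{512}.\tag{16}$$

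We choose $m_0$ sufficiently large after fixing $C_0$.

The next lemma is a form of the soft covering lemma of Wyner (1975) that holds for all projections at once. Concentration strong enough for such a union bound appears in Cuff (2016) and Yagli and Cuff (2019). Treating a linear sketch as a Gaussian channel follows Price and Woodruff (2011).

**Lemma 2.** There are $c_1,\dots,c_M\in\mathbb R^n$ with the following properties.

a) $|\langle c_i,c_j\rangle-\mathbf 1_{i=j}|\le\theta$ for all $i,j$.

b) For every $O\in\mathbb R^{m\times n}$ with orthonormal rows, the distributions

$$\nu_O=\frac1M\sum_{i=1}^MN\big(\sqrt n\,Oc_i/\ell,\ I_m\big),\qquad\nu=N\big(0,(1+\ell^{-2})I_m\big)$$

have total variation distance at most $0.03/\ell$.

*Proof.* Draw the $c_i$ independently from $N(0,I_n/n)$. By Bernstein's inequality, each condition in a) fails with probability at most $2e^{-cn\theta^2}$, where $c>0$ is absolute. By (16), this is at most $2M^{-3}$ for large $C_0$. So a) fails with probability at most $2/M$.

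Fix $O$, and let $Z(O)=\mathrm{TV}(\nu_O,\nu)$. The centers of the mixture are independent copies of $X\sim N(0,\ell^{-2}I_m)$. Let $\phi_X$ be the density of $N(X,I_m)$, so that $\phi=\mathbb E\phi_X$ is the density of $\nu$. Gaussian integration in each coordinate gives

$$\mathbb E\int\phi_X^2/\phi=(1+\ell^{-2})^m\le e^{m/\ell^2}\le\sqrt M.$$

By Cauchy–Schwarz and independence,

$$\mathbb EZ(O)\le\frac12\left(\frac1M\int\frac{\operatorname{Var}\phi_X}{\phi}\right)^{1/2}\le\frac12M^{-1/4}\le\frac1{2m}\le\frac{0.01}{\ell}.$$

Changing one $c_i$ changes $Z(O)$ by at most $1/M$. McDiarmid's inequality therefore yields

$$\Pr\big(Z(O)>0.02/\ell\big)\le\exp\Big(-\frac{2M}{10^4\ell^2}\Big)\le\exp\Big(-\frac{m^3}{4\cdot10^4}\Big).$$

By a volume argument, the matrices with orthonormal rows contain a net of radius $1/(100\sqrt n)$ in operator norm with at most

$$(1+200\sqrt n)^{mn}=e^{O(m^2\log m)}$$

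elements. For large $m$, with positive probability, a) holds and $Z\le0.02/\ell$ on the whole net.

On this event $\|c_i\|\le2$ for all $i$. Since $\mathrm{TV}(N(a,I),N(b,I))\le\|a-b\|/2$, we get

$$|Z(O)-Z(O')|\le\sqrt n\,\|O-O'\|/\ell.$$

Passing to the nearest net point costs at most $0.01/\ell$, which proves b). ∎

**Proof of Theorem 5.** Identify $\mathbb R^n$ with a subspace of $V^\perp$, and fix the vectors of Lemma 2. Put

$$\beta=\epsilon/10,\qquad\sigma=\beta/\sqrt\ell,\qquad\kappa=\sigma^2/4.$$

Let $S=\{\pm s_0,\dots,\pm s_M\}$, where

$$s_0=e_1,\qquad s_i=(1-\kappa)e_1+\sigma e_2+\beta c_i\quad(i\ge1).$$

Then $\|s_i\|\le1.02$ and $\|Qs_i\|\le\epsilon$. Let $g$ be the function with dual $g^*=e_2$. By (2) and (5), $g\in\mathsf B$ and $g$ is $\epsilon$-approximable.

For $x\in\mathbb R^n$, let $h^x$ be the function with dual $2e_1+\beta x$, and put $f^x=h^x/3$. If $\|x\|\le4$, then (2) and (5) give $\|h^x\|_{\mathcal B}\le3$ and $\|Qh^x\|\le0.4\epsilon+1.5\epsilon$. So $f^x\in\mathsf B$ and $f^x$ is $\epsilon$-approximable.

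**Step 1: two distributions of $x$.** Let $x^{0}\sim N(0,I_n/n)$. Independently, take i.i.d. vectors $\gamma_1,\dots,\gamma_\ell\sim N(0,I_n/n)$ and i.i.d. uniform indices $i_1,\dots,i_\ell\in\{1,\dots,M\}$. Define

$$\mathbb P_0:\ x=x^0+\frac1\ell\sum_j\gamma_j,\qquad\qquad\mathbb P_1:\ x=x^0+\bar c,\quad\bar c=\frac1\ell\sum_jc_{i_j}.$$

Call a vector $v$ *typical* if $\|v\|\le2$ and $\max_i|\langle c_i,v\rangle|\le\theta$. Under $\mathbb P_0$, let $\mathcal G_0$ be the event that $x$ is typical. Under $\mathbb P_1$, let $\mathcal G_1$ be the event that $x^0$ is typical and the indices are distinct.

The Gaussian vectors concerned have covariance at most $2I_n/n$. So the condition on the maximum fails with probability at most $2Me^{-n\theta^2/5}$, and the condition on the norm fails with probability tending to zero in $n$. Indices repeat with probability at most $\ell^2/M$. By (16), both events have probability at least $0.99$ for large $C_0$ and $m_0$. On both, $\|x\|\le4$.

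**Step 2: the pairing on $\mathcal G_0$.** For $h=e_1+\beta x$ we have $\langle h,s_0\rangle=1$. For $i\ge1$,

$$\langle h,s_i\rangle=1-\kappa+\beta^2\langle c_i,x\rangle\in(0,1),$$

because $\beta^2\theta=\sigma^2/8<\kappa$. By (1), $h+s_0=2e_1+\beta x$ is a dual of $h$. Hence $h^x=h$ and

$$\langle f^x,g^*\rangle=0.\tag{17}$$

The same calculation shows that $h^x=e_1$ at $x=0$.

**Step 3: the pairing on $\mathcal G_1$.** Lemma 2a gives

$$\langle\bar c,x\rangle\ge\frac1\ell-2\theta=\frac3{4\ell},\qquad\langle\bar c,c_i\rangle\le\frac1\ell+\theta=\frac9{8\ell}\quad\text{for all }i.\tag{18}$$

Write $h=h^x$. The proximal map is 1-Lipschitz, so $\|h-e_1\|\le\beta\|x\|\le0.4$. Thus $0.6\le h_1\le1.4$ and $\langle h,s_i\rangle>0$ for all $i$. None of the vectors $-s_i$ attains $R(h)$, so by (1),

$$h=2e_1+\beta x-\sum_{i=0}^M\lambda_is_i,\qquad\lambda_i\ge0,\qquad\sum_{i=0}^M\lambda_i=R(h),$$

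where $\lambda_i>0$ only if $\langle h,s_i\rangle=R(h)$. Put $\Lambda=\sum_{i\ge1}\lambda_i$, so that $h_2=-\sigma\Lambda$.

If $\lambda_0=0$, then $\Lambda=R(h)\ge h_1\ge0.6$. Otherwise $s_0$ attains $R(h)$. With $\bar s=\ell^{-1}\sum_js_{i_j}$, (18) then gives

$$\begin{aligned}0\ge\langle\bar s-s_0,h\rangle&=-\kappa h_1-\sigma^2\Lambda+\beta^2\Big(\langle\bar c,x\rangle-\sum_{i\ge1}\lambda_i\langle\bar c,c_i\rangle\Big)\\&\ge\sigma^2\big(-0.35-\Lambda+0.75-\tfrac98\Lambda\big).\end{aligned}$$

In either case $\Lambda\ge1/6$, and so

$$\langle f^x,g^*\rangle\le-\sigma/18.\tag{19}$$

**Step 4: the measurements cannot separate the two cases.** Fix a realization of $(L,\mathsf{est})$. The vector $T(f^x)^*$ does not depend on $x$. The restriction of $L$ to $\mathbb R^n$ has rank at most $m$, so $L(f^x)^*$ is a function of $\sqrt n\,Ox$ for some $O\in\mathbb R^{m\times n}$ with orthonormal rows.

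Pass from $\mathbb P_1$ to $\mathbb P_0$ by replacing $c_{i_j}$ with $\gamma_j$, one index at a time. In step $j$, the vector $\sqrt n\,O(x^0+c_{i_j}/\ell)$, whose law is $\nu_O$, is replaced by a vector with law $\nu$. The other summands are independent of both, and convolution does not increase total variation. By Lemma 2b, the two laws of the estimator's input are within $\ell\cdot0.03/\ell=0.03$ in total variation.

Let $\mathcal A$ be the event that the estimate is at most $-\sigma/36$. Averaging over $(L,\mathsf{est})$ gives

$$\mathbb P_0(\mathcal A\cap\mathcal G_0)+\mathbb P_1(\mathcal A^c\cap\mathcal G_1)\ge1-0.03-0.02=0.95.$$

By (17) and (19), the error is at least $\sigma/36$ on each of these two events. One of them has probability at least $0.475$. By Fubini's theorem, there is a fixed $x$ with $\|x\|\le4$ for which the error at $f^x$ is at least $\sigma/36$ with probability at least $0.4$. Finally, (16) gives

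$$\frac\sigma{36}=\frac{\epsilon}{360\sqrt\ell}\ge\frac{\epsilon}{700}\Big(\frac{\log M}{m}\Big)^{1/4}.\qquad∎$$
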